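# Fitting tree metrics by average linkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given dissimilarities between $n$ objects, we look for the ultrametric or tree metric nearest to them in the $\ell_p$ norm. Ailon and Charikar obtained an $O((\log n\log\log n)^{1/p})$ approximation for both problems, rounding a linear program by recursive region growing. We round the same program with a single rule: going up the levels, merge two clusters whenever their average LP distance is at most $1/10$. Two short lemmas and Hölder's inequality show that this gives an $O(p)$ approximation. For every fixed $1\le p<\infty$, this reproves the theorem of Ailon and Charikar and removes its dependence on $n$.

## 1. Introduction

Let $D$ assign a positive dissimilarity to each pair from a set $X$ of $n$ objects. Placing the objects at vertices of an edge-weighted tree, which may have other vertices too, and measuring path lengths gives a *tree metric* on $X$. If the objects are leaves at a common distance from a root, the metric is an *ultrametric*. Numerical taxonomy asks: *which tree metric, or which ultrametric, is closest to $D$?* The error of a candidate $T$ is
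$$\|T-D\|_p=\Big(\sum_{\{i,j\}}|T(i,j)-D(i,j)|^p\Big)^{1/p}.$$
As is customary [3, 8], the norm is part of the problem, so $p\in[1,\infty)$ is an arbitrary constant.

### 1.1. Related Work

Under $\ell_\infty$, the closest ultrametric can be found exactly [7]. Agarwala et al. [1] reduced tree metrics to ultrametrics with side constraints. For finite $p$, Harb, Kannan and McGregor [10] gave a ratio for ultrametrics that depends on the number of distinct input values. Ailon and Charikar [2, Corollary 4 and Theorem 5] proved the ratio $O((\log n\log\log n)^{1/p})$ for both problems, and this is the theorem we reprove. Their rounding works from the top down, growing balls and charging cuts to volumes in the manner of Seymour [12]. Their paper also has a separate pivoting algorithm for inputs with few levels, which we do not discuss.

For $p=1$, Cohen-Addad et al. [6] achieved a constant ratio, and An et al. [3] lowered it to $25.7846$ for ultrametrics. These are the algorithms closest to ours, since both merge clusters from the bottom up under the guidance of the LP. Both first compute an auxiliary clustering at every level, and both maintain a core inside each cluster and bound the number of points outside it. For $1<p<\infty$, the ratio of [2] was still reported as the best known in 2026 [8].

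### 1.2. Our Results

We give deterministic polynomial time algorithms with ratio $60p$ for ultrametrics and $180p+3$ for tree metrics. To our knowledge, these are the first constant ratios for $1<p<\infty$, including least squares. The theorem of [2] follows for each $p$, with an implied constant independent of $p$ (Corollary 3).

The rounding needs no balls, volumes, auxiliary clusterings or cores. To analyze it, we follow the average LP distance between the two growing clusters that contain a given pair. If the algorithm errs on the pair and the LP does not, this average must cross the merging threshold. Where it crosses, the LP pays a constant per pair, on average, between the two clusters (Section 3.1). Section 3.2 adds up these payments in the $\ell_p$ norm, and Section 3.3 passes to trees.

Everything is proved below, but several ingredients are borrowed. The LP is from [2], and Claim 1 is from [10]. Average linkage goes back to Sokal and Michener [13], and Charikar, Guruswami and Wirth [5] tested average LP distances in correlation clustering. Lemma 1 is a stopping-time argument in the spirit of John and Nirenberg [11]. The calculation in Theorem 1 is the classical proof of the dual form of Doob's inequality [4, 9]. The passage to trees is the reduction of [1], with its side constraints removed by truncation as in [6].

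## 2. Hierarchical Clustering

All vectors are indexed by unordered pairs $e=ij$ of distinct points. Ultrametrics are characterized by the inequality
$$U(i,k)\le\max\{U(i,j),U(j,k)\}\qquad\text{for distinct } i,j,k.$$
Equivalently, for each real *level* $t$, the pairs with $U(e)\le t$ are the pairs that lie together in some partition of $X$. This property is preserved by applying a nondecreasing function to all entries, and by taking the entrywise maximum of two vectors that have it.

For use in Section 3.3, we allow data and ultrametrics to have entries of either sign. Our ultrametric will use only values that occur in $D$, so it is positive when $D$ is. Write these values as $D_1<\dots<D_M$, and let $\mathrm{OPT}$ be the least error of an ultrametric.

**Claim 1** *Some ultrametric with entries in $\{D_1,\dots,D_M\}$ has error at most $2\,\mathrm{OPT}$.*

**Proof:** Round each entry of an optimal $U^*$ to the nearest $D_k$, breaking ties downward. This map is nondecreasing, and it moves $U^*(e)$ by at most $|U^*(e)-D(e)|$. □

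## 3. The Linear Program and Its Rounding

The variable $x^t_{ij}$ relaxes the indicator of $U(i,j)>t$. As a function of the real number $t$, it equals $1$ for $t<D_1$, equals $0$ for $t\ge D_M$, and is constant on each interval $[D_k,D_{k+1})$. There are thus $M-1$ unknowns per pair. We put $x^t_{ii}=0$ and require
$$x^t_{ik}\le x^t_{ij}+x^t_{jk},\qquad\qquad x^t_{ij}\le x^s_{ij}\quad(s\le t). \tag{1}$$
By monotonicity, $x^t_e=\Pr[Y_e>t]$ for a random variable $Y_e$ with values in $\{D_1,\dots,D_M\}$, whose probabilities are linear in $x$. The LP minimizes
$$\sum_e \mathbb E\,|Y_e-D(e)|^p$$
subject to (1). Fix an optimal solution $x$.¹ By Claim 1, its value is at most $(2\,\mathrm{OPT})^p$.

The error of the LP on the pair $e$ at level $t$, and its total over all levels, are
$$z^t_e=\big|x^t_e-\mathbf 1[D(e)>t]\big|,\qquad g(e)=\int_{-\infty}^\infty z^t_e\,dt .$$
Here $z^t_e$ is the probability that exactly one of $Y_e$ and $D(e)$ exceeds $t$. Hence $g(e)=\mathbb E|Y_e-D(e)|$, and Jensen's inequality gives
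$$\|g\|_p\le 2\,\mathrm{OPT}. \tag{2}$$

¹ If $p$ is not an integer, replace the costs $|D_k-D(e)|^p$ by rationals within a factor $1+\varepsilon$, and compare errors to the same precision. This multiplies the stated ratios by a factor arbitrarily close to $1$.

### 3.1. Rounding by average linkage

For nonempty $A,B\subseteq X$, let $x^t(A,B)$ be the average of $x^t_{ij}$ over $(i,j)\in A\times B$. Averaging (1) shows that $x^t(A,C)\le x^t(A,B)+x^t(B,C)$.

```
LP-LINKAGE(x)

  start with every point in its own cluster
  for t = D_1, ..., D_M
      while two distinct clusters A, B have x^t(A,B) ≤ 1/10
          set U(i,j) = t for all i in A, j in B
          replace A and B by their union
  return U
```

**Figure 1. The rounding algorithm.**

Since $x^{D_M}=0$, the algorithm ends with one cluster, so $U$ is defined on every pair. The pairs with $U(e)\le t$ are those that share a cluster once all levels up to $t$ have been processed. Hence $U$ is an ultrametric.

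**Definition 1** *If $A$ and $B$ are distinct clusters present at the same moment, the set of pairs $AB=\{ij: i\in A,\ j\in B\}$ is a* block. *It is a* $t$-block *if all merges that built $A$ and $B$ were made at levels at most $t$. For a block $R$, we write $x^t(R)$ and $z^t(R)$ for the averages of $x^t_e$ and $z^t_e$ over $e\in R$.*

A single pair is a $t$-block for every $t$. Clusters only grow, so the blocks containing a given pair form a chain, and any two blocks are nested or disjoint.

Suppose a block $AB$ has more than one pair, and $A$ is the more recently formed of its two clusters, obtained by merging $A_1$ and $A_2$. Then $AB$ is the disjoint union of the blocks $A_1B$ and $A_2B$, which we call its *children*. Children of $t$-blocks are $t$-blocks, and consecutive blocks in the chain of a pair are child and parent.

**Observation 1** *Let $R=AB$ be a $t$-block.*

*(i) Each child $R'$ of $R$ has $|x^t(R')-x^t(R)|\le 1/10$.*

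*(ii) The average of $|x^t_e-x^t(R)|$ over $e\in R$ is at most $2/10$.*

**Proof:** If $A_1$ and $A_2$ were merged at a level $s\le t$, then
$$x^t(A_1,A_2)\le x^s(A_1,A_2)\le 1/10. \tag{3}$$
So $x^t(A_1,B)$ and $x^t(A_2,B)$ differ by at most $1/10$. Since $x^t(R)$ lies between them, (i) follows.

Any two distinct points of $A$ were joined by exactly one merge, so (3) gives $x^t(A,A)\le1/10$. The same holds for $B$. For (ii), average the inequality $|x^t_{ij}-x^t_{i'j'}|\le x^t_{ii'}+x^t_{jj'}$ over $i,i'\in A$ and $j,j'\in B$, and use convexity of the absolute value. □

**Lemma 1** *Every $t$-block $R$ with $x^t(R)\le 6/10$ has $z^t(R)\ge x^t(R)/3$.*

**Proof:** We use induction on $|R|$. Note that $z^t_e\ge\min\{x^t_e,1-x^t_e\}$, and that the function $u\mapsto\min\{u,1-u\}$ is $1$-Lipschitz.

If $x^t(R)\ge1/2$, this function is at least $4/10$ at $x^t(R)$. Observation 1(ii) then gives $z^t(R)\ge 4/10-2/10\ge x^t(R)/3$.

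Now let $x^t(R)<1/2$. If $R$ is a single pair, then $z^t(R)\ge x^t(R)$. Otherwise both children satisfy the hypothesis, by Observation 1(i). Averaging their two inequalities, weighted by size, gives the one for $R$. □

Call a block *$t$-heavy* if $z^t(R)\ge1/30$. Call a pair $e$ *wrong at level $t$* if exactly one of $U(e)$ and $D(e)$ exceeds $t$. The levels at which $e$ is wrong form an interval of length $|U(e)-D(e)|$.

**Lemma 2** *A pair that is wrong at level $t$ lies in a $t$-heavy block.*

**Proof:** Let $e$ be the pair. We may assume $z^t_e<1/30$, since otherwise $\{e\}$ is $t$-heavy. Let $R=AB$ be the largest $t$-block containing $e$.

- If $D(e)\le t<U(e)$, then $x^t_e=z^t_e<1/10$. The algorithm finished its last level $D_k\le t$ with $A$ and $B$ unmerged, and $x^t=x^{D_k}$, so $x^t(R)>1/10$.
- If $U(e)\le t<D(e)$, then $x^t_e=1-z^t_e>1/10$. The algorithm merged $A$ with $B$ at level $U(e)$, so $x^t(R)\le1/10$ by (3).

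In both cases, the average of $x^t$ crosses $1/10$ along the chain of $t$-blocks from $\{e\}$ to $R$. By Observation 1(i) it moves in steps of at most $1/10$, so some block of the chain has its average in $(1/10,\,2/10]$. That block is $t$-heavy by Lemma 1. □

### 3.2. The $\ell_p$ objective

Let $\mathcal H_t$ be the family of inclusion-maximal $t$-heavy blocks. These blocks are disjoint and cover the pairs that are wrong at level $t$, so there are at most $30\sum_e z^t_e$ such pairs. Integrating over $t$ settles the case $p=1$. For general $p$ we do the same count with weights.

**Theorem 1** *The output of* LP-LINKAGE *satisfies $\|U-D\|_p\le 30p\,\|g\|_p\le 60p\cdot\mathrm{OPT}$.*

**Proof:** For a block $R$, let $\lambda_R$ be the measure of $\{t: R\in\mathcal H_t\}$. This is finite because $z^t=0$ outside $[D_1,D_M)$. Put
$$F_R=\sum_{\text{blocks }Q\supseteq R}\lambda_Q,\qquad F(e)=F_{\{e\}} .$$
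Then $F_R\le F(e)$ for $e\in R$. By Lemma 2, $|U(e)-D(e)|\le F(e)$, so it suffices to bound $\|F\|_p$.

As $R$ runs down the chain of blocks containing $e$, the numbers $F_R$ are the partial sums of the $\lambda_R$, ending at $F(e)$. Since $v^p-u^p\le p(v-u)v^{p-1}$ for $0\le u\le v$, telescoping gives
$$F(e)^p\le p\sum_{R\ni e}\lambda_RF_R^{\,p-1}.$$
Summing over $e$,
$$
\begin{aligned}
\|F\|_p^p&\le p\sum_R\lambda_R\,|R|\,F_R^{\,p-1}
= p\int\sum_{R\in\mathcal H_t}|R|\,F_R^{\,p-1}\,dt\\
&\le 30p\int\sum_{R\in\mathcal H_t}\sum_{e\in R}z^t_e\,F(e)^{p-1}\,dt &&\text{(each $R$ is $t$-heavy)}\\
&\le 30p\sum_e g(e)\,F(e)^{p-1} &&\text{(the blocks of $\mathcal H_t$ are disjoint)}\\
&\le 30p\,\|g\|_p\,\|F\|_p^{p-1} &&\text{(Hölder).}
\end{aligned}
$$
Thus $\|F\|_p\le30p\,\|g\|_p$, and (2) completes the proof. □

### 3.3. From ultrametrics to trees

We include a proof of the reduction of [1, 6]. Here $D$ is positive and $n\ge3$.

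**Lemma 3** *An $\alpha$ approximation for the closest ultrametric gives, with $n$ calls, a $3(\alpha+1)$ approximation for the closest tree metric.*

**Proof:** For $a\in X$ and a nonnegative vector $T$, define
$$T^a(i,j)=T(i,j)-T(a,i)-T(a,j)\qquad(i,j\ne a).$$
Then $T$ is a tree metric² if and only if $T^a$ is an ultrametric and
$$-2\min\{T(a,i),T(a,j)\}\le T^a(i,j)\le0 .$$
Indeed, in a tree, $-T^a(i,j)/2$ is the length shared by the paths from $a$ to $i$ and to $j$, which gives both conditions. Conversely, take a segment of length $T(a,i)$ from $a$ to each $i$, and glue the segments of $i$ and $j$ along an initial part of length $-T^a(i,j)/2$. The bounds make this possible, and the ultrametric inequality makes the gluing transitive. The result is a tree realizing $T$.

For each $a$, compute an $\alpha$-approximate ultrametric $U$ for the data $D^a$, and set
$$L(i,j)=\max\{-2D(a,i),-2D(a,j)\},\qquad W=\min\{0,\max\{U,L\}\}.$$
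The vector $L$ is an ultrametric, hence so is $W$, and $L\le W\le 0$. So there is a tree metric $S$ with $S(a,i)=D(a,i)$ and $S^a=W$. Its error is $\|S-D\|_p=\|W-D^a\|_p$. Return the best of these $n$ trees.

For the analysis, let $T$ be any tree metric, and put
$$\Delta=|T-D|,\qquad E(i,j)=\Delta(i,j)+\Delta(a,i)+\Delta(a,j).$$
Since $|T^a-D^a|\le E$, we have $\|U-D^a\|_p\le\alpha\|E\|_p$. The conditions $L(i,j)\le D^a(i,j)\le0$ are the three triangle inequalities for $D$ on $\{a,i,j\}$. As $T$ satisfies the triangle inequalities, $D$ violates them by at most $E(i,j)$. Truncation to $[L(i,j),0]$ therefore moves $D^a(i,j)$ by at most $E(i,j)$. It is also $1$-Lipschitz, so $|W-D^a|\le|U-D^a|+E$. Hence
$$\|S-D\|_p\le(\alpha+1)\|E\|_p .$$

By averaging, some $a$ has $\sum_{i\neq a}\Delta(a,i)^p\le\frac2n\|\Delta\|_p^p$. For this $a$, take sums of $p$th powers over *ordered* pairs of distinct points of $X\setminus\{a\}$. The sum for $E$ is $2\|E\|_p^p$, and the sum for each of its three terms is at most $2\|\Delta\|_p^p$. Minkowski's inequality gives $\|E\|_p\le3\|\Delta\|_p$. □

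² Two objects may land on the same vertex. If this is unwanted and the output $S$ differs from $D$, hang each object on a new edge of length $\varepsilon\|S-D\|_\infty/n^2$. The error grows by a factor of at most $1+\varepsilon$.

Theorem 1 and Lemma 3 give the result for trees.

**Theorem 2** *For every $1\le p<\infty$, the closest tree metric under the $\ell_p$ norm can be approximated within a factor $180p+3$ in deterministic polynomial time.*

These ratios do not depend on $n$, so they imply the bound of [2]. The constant in that bound can also be kept independent of the norm.

**Corollary 3** *There is an absolute constant $C$ such that, for every fixed $1\le p<\infty$, the closest ultrametric and the closest tree metric under $\ell_p$ have deterministic polynomial time approximations with ratio*
$$C\min\{p,(\log n)^{1/p}\}=O\big((\log n\log\log n)^{1/p}\big).$$

**Proof:** If $\log n\ge p^p$, the minimum is $p$, and Theorems 1 and 2 apply. Otherwise $n$ is bounded by a constant, and we try all of the constantly many ultrametrics whose entries occur in the data. Claim 1 and Lemma 3 give ratios $2$ and $9$. □

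## 4. Conclusion

The factor $p$ enters only through the telescoping step in Theorem 1. We do not know whether an absolute constant ratio is possible when $p$ is part of the input and may grow with $n$; for rapidly growing $p$, region growing gives a better bound than $60p$. Our averages also rely on all pairs counting equally, as they do in the $\ell_p$ norm, so the argument does not cover the variant with arbitrary weights on pairs. Finally, the rounding uses nothing about $x$ beyond (1) and (2). Any combinatorial construction of such a family, even with a larger constant in (2), would remove the LP from the algorithm.
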